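# Failure of Directional Differentiability at Regular Controls for the Scalar Total Variation Variational Inequality in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** De los Reyes proved that variational inequalities with the discrete total variation have a Bouligand differentiable solution operator, and deduced strong stationarity of optimal controls. We show that neither result extends to the underlying problem in $H^1_0(\Omega)$, $\Omega\subset\mathbb R^d$. For $d\ge3$ we construct a $C^\infty$ control, on a domain whose boundary is smooth except at one point, at which the difference quotients in a smooth direction do not converge even as distributions. On every bounded domain the same happens at a control in $C^{0,\alpha}\cap W^{1,p}$, for any prescribed $\alpha<(d-2)/(d-1)$ and $p<d-1$. For $d=2$ this second construction gives a control that lies in every $L^p$, $p<\infty$. The biactive set has measure zero in all cases. The second construction also yields minimizers of a convex $C^1$ cost that are not strongly stationary, and shows that the first-order expansion of the discrete solution operators is not uniform in the mesh.

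## 1. Introduction

This paper concerns the sensitivity analysis and optimal control of the elliptic variational inequality (VI) of the second kind whose nonsmooth term is the total variation (TV) seminorm $\int_\Omega|\nabla y|$. In the plane, this inequality describes the flow of a Bingham fluid along a pipe [11]. The control is the right-hand side, and we ask whether the state has one-sided derivatives with respect to it.

For the obstacle problem, Mignot [13] showed that such derivatives exist at every control, and strong stationarity conditions rest on this fact [14]. For inequalities of the second kind, directional differentiability is equivalent to twice epi-differentiability of the nonsmooth term [10, 6], which must be checked for each functional. Terms of $L^1$ type were treated in [9, 5] under hypotheses on the zero set of the state. The results for the TV seminorm in [4, 3] need hypotheses on the state and on the set where its gradient vanishes. We know of no published example showing that some hypothesis is necessary for this functional.

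De los Reyes [8] showed that no hypothesis is needed after discretization. The discrete solution operator is directionally differentiable everywhere [8, Theorem 2.7] and Fréchet differentiable under strict complementarity [8, Corollary 2.10]. Without control constraints, local minimizers of any $C^1$ cost are strongly stationary [8, Theorem 4.2]. The function space case is described there as a remaining challenge.

We show that all three statements are false in function space. Our contributions are the following.

- i) For $d\ge3$, directional differentiability fails at a $C^\infty$ control on a domain with a single singular boundary point (Theorem 3.2).
- ii) For $d\ge3$ and every bounded domain, it fails at a control in $C^{0,\alpha}\cap W^{1,p}$ with a $C^{2,\alpha}$ state, whenever $\alpha<(d-2)/(d-1)$ and $p<d-1$. For $d=2$ it fails at a control in $\bigcap_{p<\infty}L^p$ (Theorem 4.6). In i) and ii), strict complementarity holds almost everywhere.
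- iii) A control with the regularity in ii) can be the unique global minimizer for a convex $C^1$ cost without being strongly stationary (Theorem 5.1).
- iv) For the controls in ii), a finite element approximation with small error $\varepsilon$ has a Bouligand remainder of size at least $ct$ at some step $t\le\varepsilon^{1/4}$, with $c$ independent of the mesh (Corollary 6.1).

Several ideas come from elsewhere. Alternating between two behaviours along a sequence of scales is the device of Kruskal [12] and Shapiro [15], who built convex sets with nondifferentiable projections. In our setting the functional is fixed. Small holes and thin conducting fibres are known to produce extra terms in homogenization [7, 2]. The exponents in ii) are obtained from a function that is not constant on an arc of its critical points, as in Whitney's example [17], and the arcs are supplied by Assouad [1].

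Section 2 gives a criterion for nondifferentiability. Sections 3 and 4 contain the two constructions and are independent of each other. Stationarity conditions are treated in Section 5 and discretizations in Section 6.

## 2. Difference quotients of the VI solution mapping

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain. Given $u\in H^{-1}(\Omega)$, we seek $y\in H^1_0(\Omega)$ with
$$\int_\Omega\nabla y\cdot\nabla(v-y)+\int_\Omega\big(|\nabla v|-|\nabla y|\big)\ge\langle u,v-y\rangle\qquad\forall v\in H_0^1(\Omega).\tag{2.1}$$
We use the following notation.

- $\|v\|=\|\nabla v\|_{L^2}$, and $\|\cdot\|_*$ is the dual norm.
- Points are written $X=(x,z)\in\mathbb R^n\times\mathbb R$ with $n=d-1$, and $e_d=(0,1)$.
- $z_k=4^{-k}$, and $\chi$ is a smooth nonincreasing function equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.
- $\operatorname{av}_E$ is the mean over $E$, and $\operatorname{med}$ is the median of three numbers.
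- $A\lesssim B$ means $A\le CB$ with $C$ depending only on the fixed data of a construction, and not on indices, scales, points or test functions. $A\approx B$ means $A\lesssim B\lesssim A$.

The solution $y=S(u)$ is the unique minimizer of $\frac12\|y\|^2+\int|\nabla y|-\langle u,y\rangle$, and $S:H^{-1}\to H^1_0$ is $1$-Lipschitz. We have $y=S(u)$ whenever $y\in H_0^1$ and there is a *slack variable* $q\in L^\infty(\Omega)^d$ with
$$-\Delta y-\operatorname{div}q=u,\qquad q\cdot\nabla y=|\nabla y|,\qquad|q|\le1.\tag{2.2}$$
The *biactive set* is $\{\nabla y=0,\ |q|=1\}$.

Fix a solution of (2.2). For $t>0$, $v\in H^1_0$ and $h\in H^{-1}$, put
$$e_t(v)=|\nabla y+t\nabla v|-q\cdot(\nabla y+t\nabla v)\ge0,\qquad Q_t(v)=\frac1{t^2}\int_\Omega e_t(v),$$
$$\eta_t(h)=\frac{S(u+th)-S(u)}t,\qquad f_h(t)=\langle h,\eta_t(h)\rangle .$$
Where $\nabla y\neq0$, let $P=I-q\otimes q$.

**Lemma 2.1.** *The quotient $\eta_t(h)$ minimizes $\frac12\|v\|^2+Q_t(v)-\langle h,v\rangle$. In particular, for all $v\in H^1_0$,*
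$$\tfrac12\|\eta_t(h)\|^2+Q_t(\eta_t(h))\le f_h(t)\le\|h\|_*^2,\qquad f_h(t)\ge\langle h,v\rangle-\tfrac12\|v\|^2-Q_t(v).\tag{2.3}$$

*Proof.* By (2.2), the energies of $y+tv$ and $y$ for the control $u+th$ differ by $t^2$ times the stated functional. Comparison with $0$ and with $v$, together with the Lipschitz bound, gives (2.3). ∎

**Lemma 2.2.** *We have $e_t(v)\le2t|\nabla v|$. Where $\nabla y\ne0$,*
$$e_t(v)\le t^2\frac{|\nabla v|^2}{|\nabla y|},\qquad\text{and}\qquad e_t(v)\le t^2\frac{|P\nabla v|^2}{|\nabla y|}\quad\text{if }2t|\nabla v|\le|\nabla y|.\tag{2.4}$$

*Proof.* Let $\xi=\nabla y+t\nabla v$. The first bound is the triangle inequality. The second follows from $2|\xi||\nabla y|\le|\xi|^2+|\nabla y|^2$. For the third, $q\cdot\xi\ge|\nabla y|/2$ and $e_t(v)=|P\xi|^2/(|\xi|+q\cdot\xi)$. ∎

**Proposition 2.3.** *Let $\ell\in H^{-1}(\Omega)$, and let $t_k,t_k'$ be positive and tend to zero. Assume:*

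- *(A) $\limsup\ell(v_k)\le0$ whenever $\|v_k\|^2+Q_{t_k}(v_k)$ is bounded;*
- *(B) there are $v_k$ with $\ell(v_k)=1$ and $\|v_k\|^2+Q_{t_k'}(v_k)\le C_*$.*

*Then there are $h\in C_c^\infty(\Omega)$ and $c_*>0$ such that*
$$f_h(2C_*t_k')-f_h(t_k)\ge c_*\quad\text{for all large }k.\tag{2.5}$$
*In particular, $\eta_t(h)$ has no limit in $\mathcal D'(\Omega)$ as $t\searrow0$.*

*Proof.* By (2.3) and (A), $\limsup f_\ell(t_k)\le0$. Next, $Q_{t/s}(sv)=s^2Q_t(v)$ for $s>0$. Testing (2.3) with $sv_k$, where $s=1/(2C_*)$, gives
$$f_\ell(2C_*t_k')\ge s-s^2C_*=\frac1{4C_*}.$$
Finally, $|f_h(t)-f_\ell(t)|\le\|h-\ell\|_*(\|h\|_*+\|\ell\|_*)$ for all $t$, and $C_c^\infty(\Omega)$ is dense in $H^{-1}(\Omega)$. ∎

Both examples modify a smooth solution with locally flat level sets. Let $\mathsf n$ be positive, smooth and positively $1$-homogeneous on $\mathbb R^d\setminus\{0\}$, with $\mathsf n=-z$ near $-e_d$. For $\Lambda>0$, put
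$$H(X)=2\Lambda-\mathsf n(X-2\Lambda e_d).$$
Then $H=z$ near the origin, $\nabla H\ne0$ on $\{|H|\le\Lambda\}$, and $\{H\ge-\Lambda\}$ is compact with diameter $O(\Lambda)$. Suppose this set lies in $\Omega$. If $F',\omega\in C_c^\infty(-\Lambda,\Lambda)$, $F(-\Lambda)=0$, $|\omega|\le1$ and $\omega F'=|F'|$, then
$$\bar y=F(H),\qquad\bar q=\omega(H)\frac{\nabla H}{|\nabla H|},\qquad\bar u=-\Delta\bar y-\operatorname{div}\bar q\tag{2.6}$$
is a smooth, compactly supported solution of (2.2).

## 3. A smooth control on a perforated domain

In this section $d\ge3$. The state will take constant values $s_k\searrow0$ on nested shells, each containing a small hole. A perturbation smaller than $s_k$ hardly sees the $k$-th hole. A somewhat larger one can lower the shell to zero, where friction at the hole stops it.

Take $\Lambda=5$ and an open ball $\Omega_0\supset\{H\ge-5\}$. Choose $k_0$ large, so that in particular $H=z$ for $|X|\le6z_{k_0}$. All indices below satisfy $k\ge k_0$. Put
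$$\epsilon_k=z_k^k,\qquad J_k=(5z_k/2,\,7z_k/2),\qquad E=\{z_{k_0}<|x|<2z_{k_0}\}.$$
Choose $\omega\in C_c^\infty(-5,5)$ equal to $-1$ on $[-4,-3]$ and to $1$ on $[-2,0]$ and on all $[z_k,2z_k]$. We require $|\omega|<1$ elsewhere and $\omega=1-\epsilon_k$ on $J_k$. This is compatible with smoothness at $0$, because $\epsilon_k$ decays faster than every power of $z_k$.

Let $X_k=3z_ke_d$. Near $X_k$, write $\xi=X-X_k$ and $r=|\xi|$. Since $1/r$ is not integrable at $0$, there are $\hat R_k\in(0,z_k/8)$ and a smooth function $\phi_k(r)\in[0,1]$ with
$$\phi_k=0\ \text{ for }r\le\hat R_k,\qquad\phi_k=1\ \text{ for }r\ge z_k/4,\qquad r|\phi_k'|\le\epsilon_k/2 .$$
Define
$$W_k=\phi_ke_d+\frac{r\phi_k'}{d-1}\Big(e_d-\frac{\xi_d\,\xi}{r^2}\Big),\qquad j_k=\chi\Big(\frac{8r}{z_k}\Big)\frac{\xi}{r^d}.$$
The field in parentheses is tangent to spheres and has divergence $-(d-1)\xi_d/r^2$. Hence $\operatorname{div}W_k=0$ and $(1-\epsilon_k)|W_k|\le1-\epsilon_k/2$. Away from $X_k$ we have $\operatorname{div}j_k=-\psi_k$, where $\psi_k\ge0$ is smooth, supported in $\{z_k/8\le r\le z_k/4\}$, and has integral $|\mathbb S^{d-1}|$.

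The set $\Sigma_k=(\{|x|<2z_{k_0}\}\times J_k)\setminus\overline B(X_k,\hat R_k)$ is a connected Lipschitz domain. Poincaré's inequality gives a constant $C_k$ with
$$\Big|\frac{1}{|\mathbb S^{d-1}|}\int\psi_kv-\operatorname{av}_{E\times J_k}v\Big|\le C_k\int_{\Sigma_k}|\nabla v|.\tag{3.1}$$

We now choose the holes. Given a small $R_k>0$, set
$$\vartheta_k=R_k^{(d-2)/4},\qquad r_k=(1-\vartheta_k^3)R_k,\qquad s_k=\int_{r_k}^{R_k}\big((R_k/s)^{d-1}-1\big)\,ds .$$
Then $s_k\approx\vartheta_k^6R_k=\vartheta_k^2R_k^{d-1}$. Starting from $s_{k_0-1}=1$, choose the $R_k$ successively so small that $\vartheta_k\le2^{-k}$, $s_k\le R_k$ and
$$R_k\le\min\{z_k^k,s_{k-1}/2\},\quad (R_k/\hat R_k)^{d-1}\le\epsilon_k/4,\quad R_k^{d-1}\big(\|\psi_k\|_{C^k}+C_k/\epsilon_k\big)\le2^{-k}.\tag{3.2}$$

Since $s_k\le z_k^k$, there is a smooth $F$ with
$$F=0\text{ on }(-\infty,-4],\qquad F=-1\text{ on }[-3,-2],\qquad F(0)=0,\qquad F=s_k\text{ on }[2z_k,4z_k],$$
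such that $F'<0$ on $(-4,-3)$, $F'>0$ on $(-2,0)$ and on all $(z_k,2z_k)$, and $F'=0$ elsewhere. Let $(\bar y,\bar q,\bar u)$ be given by (2.6), and put
$$\Omega=\Omega_0\setminus\Big(\{0\}\cup\bigcup_k\overline B(X_k,r_k)\Big).$$
Let $(y,q)=(\bar y,\bar q)$ outside the balls $B(X_k,z_k/4)$. In the $k$-th ball define
$$\begin{aligned}y&=\int_{r_k}^r\big((R_k/s)^{d-1}-1\big)\,ds,& q&=\xi/r&&\text{for }r_k<r<R_k,\\ y&=s_k,& q&=(1-\epsilon_k)W_k+R_k^{d-1}j_k&&\text{for }r\ge R_k.\end{aligned}$$

**Lemma 3.1.** *The pair $(y,q)$ satisfies (2.2) in $\Omega$ with $u=\bar u+\sum_kR_k^{d-1}\psi_k\in C_c^\infty(\mathbb R^d)$, and its biactive set has measure zero. Moreover,*
$$|q|\le1-\epsilon_k/4\ \text{ on }\Sigma_k,\qquad|q-r_k^{d-1}j_k|\le1\ \text{ in }\Omega.\tag{3.3}$$

*Proof.* The function $y$ is Lipschitz and vanishes on $\partial\Omega$, so $y\in H^1_0(\Omega)$. For $r_k<r<z_k/2$ we have $\bar u=0$ and $\nabla y+q=(1-\epsilon_k)W_k+R_k^{d-1}j_k$. This gives the equation. The series for $u$ converges in every $C^m$ by (3.2).

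For $R_k<r\le\hat R_k$ we have $|q|=(R_k/r)^{d-1}<1$. For $\hat R_k\le r\le z_k/4$, (3.2) gives $|q|\le1-\epsilon_k/4$. These upper bounds persist when the coefficient $R_k^{d-1}$ of $j_k$ is reduced by $r_k^{d-1}$. For $r_k<r<R_k$ we have $|q-r_k^{d-1}j_k|=1-(r_k/r)^{d-1}$. This proves (3.3). The biactive set lies in countably many spheres and level sets of $H$. ∎

**Theorem 3.2.** *Let $d\ge3$. There are a bounded domain $\Omega\subset\mathbb R^d$, whose boundary is smooth except at one point, a control $u\in C^\infty(\mathbb R^d)$ with a biactive set of measure zero, and $h\in C_c^\infty(\Omega)$, such that $(S(u+th)-S(u))/t$ has no limit in $\mathcal D'(\Omega)$ as $t\searrow0$.*

*Proof.* We apply Proposition 2.3 with $\ell(v)=-\operatorname{av}_Ev(\cdot,0)$.

The second bound in (3.3) and an integration by parts give
$$t^2Q_t(v)\ge-r_k^{d-1}\int_\Omega j_k\cdot\nabla(y+tv)=-r_k^{d-1}\int\psi_k\,(s_k+tv).$$
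The first bound gives $\int_{\Sigma_k}|\nabla v|\le4tQ_t(v)/\epsilon_k$. Integration in $z$ shows that $|\ell(v)+\operatorname{av}_{E\times J_k}v|\lesssim z_k^{1/2}\|v\|$. Combining these with (3.1) and (3.2), we obtain
$$\ell(v)\lesssim z_k^{1/2}\|v\|+\frac{s_k}t+\frac{t}{R_k^{d-1}}\,Q_t(v).$$
Thus (A) holds with $t_k=\vartheta_kR_k^{d-1}$.

For (B), let $v_m=y$ on $\{H\le-3\}$ and $v_m=-1$ on $\{H\ge-3\}$, with the following changes near the holes:
$$v_m=-y/s_k\ \text{ for }r_k<r<R_k,\ k\le m;\qquad v_m=1-r/r_k\ \text{ for }r_k<r<2r_k,\ k>m.$$
The layer $r_k<r<R_k$ has measure $\lesssim\vartheta_k^3R_k^d$, and $|\nabla y|\lesssim\vartheta_k^3$ there. For $k\le m$ its contribution to $\|v_m\|^2$ is therefore $\lesssim\vartheta_k^9R_k^d/s_k^2\approx\vartheta_k$. A hole with $k>m$ contributes $\lesssim r_k^{d-2}$. Hence $\|v_m\|\lesssim1$. Cutting off near the origin, which has zero capacity, shows that $v_m\in H^1_0(\Omega)$. Clearly $\ell(v_m)=1$.

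Take $t=t_m'=s_m$. Outside the annuli with $k>m$, the vector $\nabla y+t\nabla v_m$ is a nonnegative multiple of $\nabla y$, so $e_t(v_m)=0$. By Lemma 2.2 and (3.2),
$$Q_t(v_m)\lesssim s_m^{-1}\sum_{k>m}R_k^{d-1}\le1.$$
This proves (B). ∎

## 4. Hölder continuous controls on arbitrary domains

We now place the obstruction in the interior. The state will increase very slowly along thin fibres that join two discs $E_0$ and $E_1$. If it gains $\lambda$ along a fibre, then perturbations somewhat larger than $\lambda$ can hardly decrease along that fibre. Longer fibres allow smoother controls, so the fibres will follow a fractal arc.

Let $\Omega$ be any bounded domain and $d\ge2$. After a translation, take a solution (2.6) with small $\Lambda$, where $F'>0$ on $(-\Lambda/2,\Lambda/2)$, $F'=0$ elsewhere, $F'=1$ near $0$, and $|\omega|<1$ outside $[-\Lambda/2,\Lambda/2]$. Then $\nabla\bar y=\bar q=e_d$ on a ball $O_*$ about the origin.

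Fix $D\in[1,n)$ if $n\ge2$, and $D=1$ if $n=1$. Put
$$\gamma=n+D\ge2,\qquad\kappa=1-2/\gamma .$$
There is a map $\pi:[0,1]\to\mathbb R^n$ with
$$|\pi(s)-\pi(s')|^D\approx|s-s'|.\tag{4.1}$$
For $D=1$ we take a segment. For $1<D<n$ this is a theorem of Assouad [1, §4]. We scale $\pi$ so that $\pi([0,1])\times\{0\}\subset O_*$.

Let $\zeta^0$ be the Whitney extension of $\pi(s)\mapsto s$ from the arc to $\mathbb R^n$ [16, Ch. VI, §2.2]. At distance $s$ from the arc, it averages values that differ by $\lesssim s^D$, using a partition of unity with gradients $\lesssim1/s$. Hence $\zeta^0$ is locally Lipschitz and $|\nabla\zeta^0|\lesssim\operatorname{dist}(\cdot,\pi([0,1]))^{D-1}$ a.e., where $0^0=1$.

Put $\zeta=\operatorname{med}(-1,5\zeta^0-2,2)$. Choose $r_0$ so small that $\zeta=-1$ on $B(\pi(0),3r_0)$ and $\zeta=2$ on $B(\pi(1),3r_0)$. Define
$$E_i=\overline B(\pi(i),r_0),\qquad\Gamma=E_0\cup\pi([0,1])\cup E_1,\qquad U=\mathbb R^n\setminus\bigcup_{i=0,1}B(\pi(i),2r_0).$$
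We may assume that $Z=\Gamma\times\{0\}\subset O_*$.

Let $\delta\approx\operatorname{dist}(\cdot,\Gamma)$ be the regularized distance, which satisfies $|\partial^\beta\delta|\lesssim\delta^{1-|\beta|}$ off $\Gamma$ [16, Ch. VI, Theorem 2]. On $U$ it is comparable to the distance from the arc, and the arc is covered by $\lesssim s^{-D}$ balls of radius $s$. Therefore
$$|\nabla\zeta|\lesssim\delta^{D-1}\ \text{ a.e.},\qquad|\{x\in U:\delta(x)\le s\}|\lesssim s^{n-D}\quad(0<s\le1).\tag{4.2}$$

**Lemma 4.1.** *For small $a>0$ there is a smooth $\zeta^a:\mathbb R^n\to[-1,2]$, equal to $\zeta$ outside $U$, with*
$$|\zeta^a-\zeta|\lesssim a(\delta+a)^{D-1},\qquad|\partial^\beta\zeta^a|\lesssim a^{1-|\beta|}(\delta+a)^{D-1}\quad(1\le|\beta|\le3).\tag{4.3}$$
*There is also a random polygonal path in $\{\delta\le a\}$ along which $\zeta^a$ is nondecreasing. Its initial and final points are uniformly distributed in $E_0$ and $E_1$. Its expected arclength measure has a density $\jmath$ with*
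$$\|\jmath\|_{L^\infty}\lesssim a^{1-n},\qquad\|\jmath\|_{L^1}\lesssim a^{1-D}.\tag{4.4}$$

*Proof.* Let $a'$ be a small fixed multiple of $a$. Sample $\pi$ with time step $\approx(a')^D$ and round the samples to the lattice $a'\mathbb Z^n$. Join consecutive points by lattice paths with a bounded number of edges, and erase loops. This gives a path of distinct neighbouring lattice points $\nu_0,\dots,\nu_I$ with $I\lesssim a^{-D}$, and times $\tau_0\le\dots\le\tau_I$ with $|\nu_i-\pi(\tau_i)|\le Ca'$. Its ends lie within $Ca'$ of $\pi(0)$ and $\pi(1)$. Here $C$ depends only on $\pi$.

Set $c_{\nu_i}=\zeta(\pi(\tau_i))$, which is nondecreasing in $i$. Set $c_\nu=\zeta(\nu)$ at all other lattice points. Let $\varphi$ be smooth, even, nonincreasing on $[0,\infty)$, equal to $1$ on $[-\frac14,\frac14]$ and supported in $[-\frac34,\frac34]$, with integer translates summing to $1$. Define
$$\zeta^a(x)=\sum_{\nu\in a'\mathbb Z^n}c_\nu\prod_{l=1}^n\varphi\big((x-\nu)_l/a'\big).$$
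By (4.2), every coefficient that contributes at $x$ satisfies $|c_\nu-\zeta(x)|\lesssim a(\delta(x)+a)^{D-1}$. This gives (4.3). For small $a$, also $\zeta^a=\zeta$ outside $U$.

Choose $x_0\in E_0$, $x_1\in E_1$ and $o\in[-a'/4,a'/4]^n$ independently and uniformly. Consider the path through $x_0,\nu_0+o,\dots,\nu_I+o,x_1$. It lies in $\{\delta\le a\}$ if $a'/a$ is small. Its first and last segments lie in $E_0$ and $E_1$, where $\zeta^a$ is constant. On the segment from $\nu_i+o$ to $\nu_{i+1}+o$, only these two lattice points contribute, and $\zeta^a$ passes monotonically from $c_{\nu_i}$ to $c_{\nu_{i+1}}$.

The length of the path is $\lesssim a^{1-D}$. Each middle segment contributes a density $\lesssim a^{1-n}$, and the supports have bounded overlap because the $\nu_i$ are distinct. For fixed $o$, polar coordinates show that the first segment has density $\lesssim|x-\nu_0-o|^{1-n}$. Its average over $o$ is $\lesssim a^{1-n}$. The last segment is treated in the same way. ∎

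We next define the state. Put
$$\rho(x,z)=(\delta(x)^{2\gamma}+z^2)^{1/2},\qquad\rho_k(x,z)=\rho(x,z-z_k),\qquad G_k=k^4z_k^{1+\kappa}.$$
Fix $k_0\ge5$ such that $O=\{\rho<5z_{k_0}\}$ has closure in $O_*$. Let $M$ be smooth and nondecreasing on $(0,\infty)$, with
$$M=G_k\text{ on }[z_k/2,3z_k/2]\ \ (k\ge k_0),\qquad M=1\text{ on }[2z_{k_0},\infty),\qquad|s^jM^{(j)}(s)|\lesssim M(s)\ \ (j\le3).$$
Then $M(s)\approx s^{1+\kappa}\log^4(1/s)$ for $s<5z_{k_0}$. Since $|\rho-z_k|\le\rho_k$, the sets $O_k=\{\rho_k<z_k/2\}$ are disjoint, and $M(\rho)=G_k$ on $O_k$.

Let $N$ be a set of integers $k\ge k_1$, where $k_1>k_0$ is large. No implicit constant below depends on $k_1$ or $N$. For $k\ge k_1$ put
$$w_k=z_{2k}/64,\quad a_k=w_k^{1/\gamma},\quad\theta_k=w_k/a_k,\quad g_k=k^{-8}G_{2k},\quad\lambda_k=k^2g_ka_k^n .$$
The $k$-th fibre will have height about $w_k$ and width about $a_k$. We omit the index on these five parameters when it is clear, and write $\tilde z=z-z_k$ and $\zeta_k=\zeta^{a_k}$. The relations we need are
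$$\theta=a^{n+D-1},\quad\theta^2=w^{1+\kappa},\quad G_{2k}\approx k^4\theta^2,\quad g\approx k^{-4}\theta^2,\quad\lambda\approx k^{-2}\theta^2a^n,\quad k^2\theta\lesssim1.\tag{4.5}$$

Let $M_k(s)=M(\operatorname{med}(z_{2k},4s,z_k))$. This function is smooth because $M$ is constant near $z_{2k}$ and $z_k$. Put
$$b_k(x)=2w-\frac{\delta(x)^{2\gamma}}{w},\qquad\Phi_k=1-(1-k^{-8})\,\chi\Big(\frac{\sqrt{\tilde z^2+k^{-16}w^2}-b_k}{k^{-8}w}\Big).$$
On $O$, define
$$Y=\begin{cases}G_kz_k+\tilde z\,M_k(\rho_k)\Phi_k+\lambda_k\zeta_k(x)\,\chi(8\rho_k/z_k)&\text{on }O_k,\ k\in N,\\ z\,M(\rho)&\text{elsewhere},\end{cases}\tag{4.6}$$
with $Y=0$ on $Z$. The two formulas agree where $z_k/4\le\rho_k<z_k/2$, and $Y=z$ where $\rho\ge2z_{k_0}$.

The *core* and the *skin* of the $k$-th fibre are
$$K_k=\{|\tilde z|<b_k\},\qquad L_k=\{b_k\le|\tilde z|\le b_k+2k^{-8}w\}.$$
Both lie in $\{\delta\le2a,\ \rho_k<4w\}$. Outside them $\Phi_k=1$. In the core $\Phi_k=k^{-8}$, so that
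$$Y=G_kz_k+g\tilde z+\lambda\zeta_k(x)\qquad\text{on }K_k.\tag{4.7}$$

The local vertical scale is the Lipschitz function $\sigma=\min\{\rho,\inf_{k\in N}(\rho_k+w_k)\}$. Since $\rho\le3\rho_k$ outside $O_k$, we have $\sigma\approx\rho_k+w_k$ on $O_k$ for $k\in N$, and $\sigma\approx\rho$ elsewhere. We write $A\lessapprox B$ if $A\le C\log^C(1/\sigma)\,B$ for some constant $C$. On $O_k$ this notation absorbs all fixed powers of $k$.

**Lemma 4.2.** *The function $Y$ is $C^3$ on $O\setminus Z$. Outside the cores and skins, $\partial_zY\gtrsim M(\sigma)$. On $\{\rho_k\le z_k/8\}$, $k\in N$, we have $\partial_zY\ge M_k(\rho_k)\Phi_k\ge g_k$. Throughout $O\setminus Z$,*
$$\sigma^{1+\kappa}\lessapprox\partial_zY,\qquad|\partial_x^\beta\partial_z^jY|\lessapprox\sigma^{2+\kappa-j-|\beta|/\gamma}\quad(1\le|\beta|+j\le3).\tag{4.8}$$

*Proof.* The factors $M(\rho)$ and $M_k(\rho_k)\Phi_k$ are nondecreasing in $|z|$ and $|\tilde z|$, respectively. Hence
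$$\partial_z(zM(\rho))\ge M(\rho),\qquad\partial_z(\tilde zM_k(\rho_k)\Phi_k)\ge M_k(\rho_k)\Phi_k.$$
The term containing $\lambda$ in (4.6) depends on $z$ only where $z_k/8\le\rho_k\le z_k/4$, and there $M_k(\rho_k)\Phi_k=G_k$. By (4.5), $\lambda\lesssim k^{-2}z_k^{2+\kappa}$, so the $z$-derivative of this term is $O(k^{-6}G_k)$. This proves all the lower bounds for large $k_1$.

Say that a function has *order* $s$ if its derivatives $\partial_x^\beta\partial_z^j$ with $|\beta|+j\le3$ are $\lessapprox\sigma^{s-j-|\beta|/\gamma}$ in absolute value. Orders add under multiplication. Since $2\gamma\ge4$ and $\delta^\gamma\le\sigma$, the function $\delta^{2\gamma}$ is $C^3$ and has order $2$. Outside the $O_k$, $k\in N$, it follows that $z$ and $\rho$ have order $1$ and $M(\rho)$ has order $1+\kappa$. This gives (4.8) there.

On $O_k$, the function $\tilde z$ has order $1$. Wherever $M_k(\rho_k)$ or $\chi(8\rho_k/z_k)$ is not locally constant, we have $\rho_k\approx\sigma$. These functions therefore have orders $1+\kappa$ and $0$. Wherever $\Phi_k$ is not locally constant, we have $\sigma\approx w$. There $\Phi_k$ is a function of $\tilde z/w$ and $b_k/w$ whose derivatives are bounded by powers of $k$, so it has order $0$.

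It remains to treat $\lambda\zeta_k$. Note that $\gamma(2+\kappa)=3\gamma-2$ and $3\gamma-1-D\ge4$. For $1\le|\beta|\le3$, (4.3) and (4.5) give
$$\lambda|\partial^\beta\zeta_k|\lesssim a^{3\gamma-1-D-|\beta|}(\delta+a)^{D-1}\le(\delta+a)^{3\gamma-2-|\beta|}\lesssim\sigma^{2+\kappa-|\beta|/\gamma}.$$
The undifferentiated factor $\lambda\zeta_k$ occurs in (4.8) only when its cutoff is differentiated. There $\sigma\approx z_k$, so $\lambda\lesssim\sigma^{2+\kappa}$. ∎

On $O$, set $y=\bar y+Y-z$ and $q=\nabla Y/|\nabla Y|$, with $q=e_d$ on $Z$. Outside $O$, set $(y,q)=(\bar y,\bar q)$. Let $u=-\Delta y-\operatorname{div}q$. Then (2.2) holds and all three functions have compact support. The biactive set consists of $Z$ and two level sets of $H$, so it has measure zero.

**Proposition 4.3.** *The slack variable $q$ is continuous, and $u,\nabla^2y\in L^p$ for every $p<\infty$. If $d\ge3$, then $u$ and $\nabla^2y$ belong to $C^{0,\alpha}\cap W^{1,p}$ for all $\alpha<\kappa$ and $p<\gamma/2$.*

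*Proof.* Only $O$ needs attention. By (4.8), the slope $\mathsf m=\nabla_xY/\partial_zY$ has order $1-1/\gamma>0$, now counting two derivatives. We have $q=(\mathsf m,1)/\sqrt{1+|\mathsf m|^2}$. Thus the horizontal part of $q$ has order $1-1/\gamma$, and $q_d-1$ has order $2-2/\gamma$. Both contributions to $\operatorname{div}q$ therefore have order $\kappa$. On $O\setminus Z$ we obtain
$$|\nabla q|\lessapprox\sigma^{-1/\gamma},\qquad|u|+|\nabla^2y|\lessapprox\sigma^\kappa,\qquad|\nabla u|+|\nabla^3y|\lessapprox\sigma^{\kappa-1}.\tag{4.9}$$

If $\sigma\le s$, then $z$ lies within $s$ of $0$ or of some $z_k$. Hence $|\{\sigma\le s\}|\lesssim s\log(1/s)$ for small $s$, and $\sigma^{-\tau}$ is integrable on $O$ for every $\tau<1$.

The functions $y$, $\nabla y$ and $q$ are continuous across $Z$, and so are $u$ and $\nabla^2y$ when $\kappa>0$. A continuous function that is $C^1$ off a hyperplane, with integrable gradient, has that gradient as its distributional gradient. The Lebesgue and Sobolev assertions now follow from (4.9), since $1-\kappa=2/\gamma$.

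For the Hölder bound, take two points at a small distance $s$. If $\sigma$ exceeds a large multiple of $s$ at one of them, integrate the last bound in (4.9) along the segment. Otherwise $\sigma\lesssim s$ at both points, and the middle bound applies. ∎

To apply Proposition 2.3, we use the functional
$$\ell(v)=\operatorname{av}_{E_0}v(\cdot,0)-\operatorname{av}_{E_1}v(\cdot,0).$$

**Lemma 4.4.** *For all $k\in N$, $t>0$ and $v\in H^1_0(\Omega)$,*
$$\ell(v)\lesssim z_k^{1/2}\|v\|+\frac{\lambda_k}t+Q_t(v)^{1/2}\Big(k^{-4}+\frac{t\|v\|}{k^2\lambda_k}\Big)^{1/2}.\tag{4.10}$$

*Proof.* By continuity, we may assume that $v$ is smooth. Place the path of Lemma 4.1, for $a=a_k$, at an independent height $z$ that is uniform in $(z_k-w,z_k+w)$. It lies in $K_k$. By (4.7), $y$ is nondecreasing along it and gains exactly $3\lambda$. In particular, its unit tangent $\mathsf t$ satisfies $q\cdot\mathsf t\ge0$.

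Let $\xi=\nabla y+t\nabla v$. Since $|q|=1$, we have $\big|\xi-|\xi|q\big|^2=2|\xi|e_t(v)$. Hence $\xi\cdot\mathsf t\ge-(2|\xi|e_t(v))^{1/2}$. Integrating along the path and taking expectations gives
$$t\,\mathbb E\big[v(x_0,z)-v(x_1,z)\big]\le3\lambda+\int j\,\big(2|\xi|e_t(v)\big)^{1/2}\le3\lambda+t\,Q_t(v)^{1/2}\Big(2\int j^2|\xi|\Big)^{1/2},$$
where $j=\jmath(x)\mathbf 1_{\{|\tilde z|<w\}}/(2w)$. The expectation differs from $\ell(v)$ by $O(z_k^{1/2}\|v\|)$.

By (4.4) and $w=a^{n+D}$,
$$\int j^2\lesssim w^{-1}a^{2-n-D}=\theta^{-2},\qquad\int j^4\lesssim w^{-3}a^{4-3n-D}=(\theta^2a^n)^{-2}\approx(k^2\lambda)^{-2}.$$
On $K_k$ we have $|\nabla y|\lesssim g+\lambda a^{D-1}=g(1+k^2\theta)\lesssim g$. Consequently,
$$\int j^2|\xi|\lesssim g\theta^{-2}+t\|j\|_{L^4}^2\|v\|\lesssim k^{-4}+\frac{t\|v\|}{k^2\lambda}.$$
This proves (4.10). ∎

The fibres do not impose this constraint on the formal linearization. Its quadratic form involves
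$$Q_0(v)=\int_{\{\nabla y\ne0\}}\frac{|P\nabla v|^2}{|\nabla y|}.$$

**Lemma 4.5.** *(a) For every $N$ there is $v_\infty\in H^1_0(\Omega)$, supported in $O$, with $\ell(v_\infty)=1$ and $Q_0(v_\infty)<\infty$.*

*(b) Suppose that $N$ consists of powers of $3$. Then there are $c_0>0$ and functions $v_m\in H^1_0(\Omega)$, $m\in N$, with $\ell(v_m)=1$ and $\|v_m\|^2+Q_{c_0\lambda_m}(v_m)\lesssim1$.*

*Proof.* With $b_k^+=\max\{b_k,0\}$, define
$$\Xi_m=\zeta+\sum_{k\in N,\ k\le m}\chi\Big(\frac{\delta}{2a_k}\Big)\chi\Big(\frac{|z-z_k|}{k^2w_k}\Big)\Big[\zeta_k-\zeta+\frac{g_k}{\lambda_k}\operatorname{med}(-b_k^+,z-z_k,b_k^+)\Big],$$
$$v_m=\chi\big(\rho/(2z_{k_0})\big)\,\big(1-\operatorname{med}(0,\Xi_m,1)\big).$$
Then $v_m$ is Lipschitz, supported in $O$, and $\ell(v_m)=1$. The $k$-th summand is supported in
$$B_k=\{\delta\le4a,\ |\tilde z|\le2k^2w\}\subset\{\rho_k<z_k/8\},$$
and its cutoffs equal $1$ on $K_k\cup L_k$.

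On the part of $O$ where $\rho\ge2z_{k_0}$, we have $|\nabla y|=1$ and $|\nabla v_m|\lesssim1$. This part contributes a bounded amount to every integral below. Where $\rho<2z_{k_0}$, the gradient of $v_m$ is $0$ or $-\nabla\Xi_m$ almost everywhere. It is $0$ if $x\notin U$, because then $\zeta_k=\zeta\in\{-1,2\}$ and $2wg/\lambda<1$. We therefore restrict all sets to $\{x\in U,\ \rho<2z_{k_0}\}$.

*Outside the sets $B_k$, $k\in N$.* Here $|\nabla v_m|\lesssim\sigma^{(D-1)/\gamma}\le1$. By Lemma 4.2,
$$\frac{|\nabla v_m|^2}{|\nabla y|}\lesssim\frac{\sigma^{-2n/\gamma}}{\log^4(1/\sigma)}.$$
By (4.2), each of the sets $\{\rho\le s\}$ and $\{\rho_k\le s\}$ has measure $\lesssim s\cdot s^{(n-D)/\gamma}=s^{2n/\gamma}$. Decompose according to $\sigma\approx z_i$. The complement of the $O_k$ contributes $\lesssim\sum_ii^{-4}$, and $O_k$ contributes $\lesssim\sum_{i\ge k}i^{-4}\lesssim k^{-3}$. Thus
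$$\int_{O\setminus\bigcup_{k\in N}B_k}\frac{|\nabla v_m|^2}{|\nabla y|}\lesssim1.\tag{4.11}$$

*Inside $B_k$, $k\le m$.* This set has measure $\lesssim k^2wa^{n-D}=k^2a^{2n}$. We have $g/\lambda=k^{-2}a^{-n}$ and $|\nabla b_k|\lesssim\theta$, and the bracket in $\Xi_m$ is $O(a^D)$. Using (4.3) and (4.5), we get
$$|\nabla_x\Xi_m|\lesssim a^{D-1}=\theta a^{-n},\qquad|\nabla\Xi_m|\lesssim k^{-2}a^{-n}=g/\lambda.\tag{4.12}$$
In particular, $\int_{B_k}|\nabla v_m|^2\lesssim k^{-2}$. We claim that also
$$\int_{B_k}\frac{|P\nabla v_m|^2}{|\nabla y|}\lesssim k^{-2}.\tag{4.13}$$
There are three parts to consider.

- On the core, $\nabla\Xi_m=\nabla y/\lambda$ by (4.7), so the integrand vanishes.
- On the skin, $\partial_z\Xi_m=0$ a.e. and $|\nabla y|\ge g$. The skin has measure $\lesssim k^{-8}a^{2n}$, so it contributes $\lesssim k^{-8}\theta^2/g\approx k^{-4}$.
- On the rest of $B_k$, we have $\Phi_k=1$ and $\partial_zy\ge M_k(\rho_k)\ge G_{2k}$. Moreover, $|\nabla_x\rho_k|\lesssim\theta$ and $\lambda|\nabla\zeta_k|\lesssim k^2g\theta$. Hence $|\nabla_xy|\lesssim\theta M_k(\rho_k)$, and the slope satisfies $|\mathsf m|\lesssim\theta$. It follows that $|P\nabla\Xi_m|\le|\nabla_x\Xi_m|+|\mathsf m||\partial_z\Xi_m|\lesssim\theta a^{-n}$. This part contributes $\lesssim k^2\theta^2/G_{2k}\approx k^{-2}$.

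This proves (4.13).

The successive differences of the $v_m$ have disjoint supports $B_k$ and squared norms $\lesssim k^{-2}$. Hence $v_m\to v_\infty$ in $H^1_0$, and (4.11) and (4.13) give (a).

For (b), let $t=c_0\lambda_m$. The sequence $\lambda_k$ is decreasing. For small $c_0$, (4.12) therefore gives $2t|\nabla v_m|\le g_k\le|\nabla y|$ on every $B_k$ with $k\le m$. On these sets use the second bound in (2.4) and (4.13). Outside all the $B_k$ use the first bound in (2.4) and (4.11).

The remaining sets $B_k$ have $k\ge3m$, and $|\nabla v_m|\lesssim1$ on them. Since $a_k^{2n}\le w_k$, the bound $e_t(v)\le2t|\nabla v|$ shows that they contribute at most a constant times
$$\lambda_m^{-1}\sum_{k\ge3m}k^2w_k\lesssim\frac{m^2w_m^3}{\lambda_m}\approx m^4a_m^{2+D}\lesssim1.$$
This proves (b). ∎

**Theorem 4.6.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be any bounded domain. There are a compactly supported control $u$ and a direction $h\in C_c^\infty(\Omega)$ such that $(S(u+th)-S(u))/t$ has no limit in $\mathcal D'(\Omega)$ as $t\searrow0$. The control admits a continuous slack variable whose biactive set has measure zero, and it can be chosen as follows.*

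- *(a) If $d\ge3$, $0<\alpha<\frac{d-2}{d-1}$ and $1\le p<d-1$ are given, then $u\in C^{0,\alpha}\cap W^{1,p}$ and $S(u)\in C^{2,\alpha}$.*
- *(b) If $d=2$, then $u\in L^p$ and $S(u)\in W^{2,p}$ for all $p<\infty$.*

*Proof.* As $D\nearrow n$, we have $\kappa\to(d-2)/(d-1)$ and $\gamma/2\to d-1$. Proposition 4.3 therefore gives the stated regularity for a suitable $D$. Let $N$ be the set of all powers of $3$ that are at least $k_1$. Along $k\in N$, Lemma 4.4 gives (A) with $t_k=k\lambda_k$, and Lemma 4.5 gives (B) with $t_k'=c_0\lambda_k$. Proposition 2.3 completes the proof. ∎

**Remark 4.7.** For $d\ge4$ the control can be taken in $H^1_0(\Omega)$. Even on balls, no Hölder exponent below $1$ and no finite exponent in $W^{1,p}$ ensures directional differentiability in all dimensions.

## 5. Stationarity conditions

We turn to the problem of minimizing $J(S(u),u)$ over $u\in L^2(\Omega)$. On $\mathcal V=\{v\in H^1_0:Q_0(v)<\infty\}$, the counterparts of the bilinear form and the critical cone of [8] are
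$$\mathfrak a(v,\phi)=\int_\Omega\nabla v\cdot\nabla\phi+\int_{\{\nabla y\ne0\}}\frac{P\nabla v\cdot P\nabla\phi}{|\nabla y|},$$
$$\mathcal K=\{v\in\mathcal V:\ q\cdot\nabla v=|\nabla v|\text{ a.e. on }\{\nabla y=0\}\}.$$
The strong stationarity system of [8, Theorem 4.2] then asks for an adjoint state $\mathsf p\in\mathcal K$ and a multiplier $\mu$ with
$$\mathfrak a(\mathsf p,v)=\langle\nabla_yJ-\mu,v\rangle\ \ \forall v\in\mathcal V,\qquad\langle\mu,\phi\rangle\ge0\ \ \forall\phi\in\mathcal K,\qquad\mathsf p+\nabla_uJ=0.\tag{5.1}$$
We allow $\mu$ to be any linear functional on $\mathcal V$.

**Theorem 5.1.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be any bounded domain. There are a control $u$, with the regularity in Theorem 4.6 and a biactive set of measure zero, and a convex $C^1$ functional $J:H^1_0(\Omega)\times L^2(\Omega)\to\mathbb R$, such that $u$ is the unique global minimizer of $J(S(\cdot),\cdot)$ and (5.1) has no solution at $u$.*

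*Proof.* This time we keep all fibres, taking $N=\{k\ge k_1\}$. The numbers $t_k=k\lambda_k$ decrease to $0$, with $t_k\approx t_{k+1}$ and $k\approx\log(1/t_k)$.

Given $u'\ne u$, put $t=\|u'-u\|_{L^2}$ and $h=(u'-u)/t$. By (2.3), $\|\eta_t(h)\|^2+Q_t(\eta_t(h))\lesssim1$. If $t_{k+1}\le t\le t_k$, Lemma 4.4 gives $\ell(\eta_t(h))\lesssim k^{-1/2}$. Using the Lipschitz bound for $t\ge t_{k_1}$, we find a constant $C$ such that
$$\ell\big(S(u')-S(u)\big)\le C\,\Theta(\|u'-u\|_{L^2}),\qquad\Theta(t)=\int_0^t\frac{ds}{\sqrt{\log(e+1/s)}}.$$
The function $\Theta$ is increasing, convex and $C^1$, with $\Theta'(0)=0$. Hence
$$J(y',u')=-\ell(y')+(C+1)\,\Theta(\|u'-u\|_{L^2})$$
is convex and $C^1$, and $u$ is the unique minimizer of the reduced cost.

At $u$ we have $\nabla_uJ=0$. System (5.1) would therefore force $\mathsf p=0$ and $\mu=-\ell$. The function $v_\infty$ of Lemma 4.5(a) lies in $\mathcal K$, because $\nabla y\ne0$ a.e. in $O$. But $\langle\mu,v_\infty\rangle=-1$, which contradicts (5.1). ∎

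## 6. Mesh dependence of the discrete derivative

Let $\Omega$ be polyhedral and let $\mathcal T$ be a triangulation with simplices $T_j$. Restrict (2.1) to the continuous piecewise affine functions that vanish on $\partial\Omega$. This gives the inequality of [8], with $A$ the stiffness matrix and $(\mathbb Ky)_j=|T_j|\,\nabla y|_{T_j}$. Its solution operator $S_{\mathcal T}$ is directionally differentiable by [8, Theorem 2.7].

**Corollary 6.1.** *Let $u$ and $h$ be as constructed in Theorem 4.6. There are $c,\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and*
$$\sup_{0\le t\le1}\|S_{\mathcal T}(u+th)-S(u+th)\|\le\varepsilon,\tag{6.1}$$
*then for some $t\in(0,\varepsilon^{1/4}]$,*
$$\|S_{\mathcal T}(u+th)-S_{\mathcal T}(u)-tS_{\mathcal T}'(u;h)\|_{L^1}\ge ct.$$

*Proof.* Put $\hat t_k=2C_*c_0\lambda_k$ and $t_k=k\lambda_k$. Let $k$ be the largest element of $N$ with $\hat t_k\ge8\|h\|_*\varepsilon/c_*$. It tends to infinity as $\varepsilon\to0$, so we may assume that $\hat t_k\le t_k\le1$ and that (2.5) holds.

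At both steps, the discrete counterpart of $f_h$ differs from $f_h$ by at most $c_*/4$. Its two values therefore differ by at least $c_*/2$, and one of them is at distance at least $c_*/4$ from $\langle h,S_{\mathcal T}'(u;h)\rangle$. This gives the estimate with $c=c_*/(4\|h\|_{L^\infty})$.

Maximality of $k$ gives $\lambda_{3k}\lesssim\varepsilon$. Since $t_k^4=o(\lambda_{3k})$, we have $t_k\le\varepsilon^{1/4}$ for small $\varepsilon$. ∎

The left-hand side of (6.1) tends to zero under shape-regular refinement, by convergence of the Galerkin method [11] and the uniform Lipschitz bound. The remainder in the discrete Bouligand expansion therefore admits no mesh-independent bound of the form $o(t)$.

## 7. Conclusions

The differentiability and strong stationarity theorems of [8] cannot be carried over to $H^1_0(\Omega)$ without further hypotheses, even when strict complementarity holds almost everywhere. In both constructions, small sets impose a one-sided constraint on perturbations within a range of step sizes. Separated ranges make the difference quotients oscillate. Overlapping ranges produce optimal controls that violate the stationarity system.

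The $C^\infty$ example uses $d\ge3$ and a singular boundary point, and the cost in Theorem 5.1 is not quadratic. We do not decide whether the exponents in Theorem 4.6 are optimal on smooth domains.
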